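# A Sharp Step-Size Threshold for Last-Iterate Privacy in Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private gradient descent ascent (DP-GDA) is calibrated by composition, so its noise grows like $\sqrt T$ over $T$ iterations. In smooth strongly convex minimization, this growth can be removed by releasing only the last iterate. We determine when the same improvement is available for $\rho$-strongly-convex-strongly-concave, $L$-smooth minimax problems. For large $L/\rho$, there is a sharp threshold at step size $2\rho/L^2$. Below it, the privacy loss is bounded in $T$. Above it, we construct a game of dimension $O(\log T)$ in which the last iterate of one player reveals almost as much as the whole trajectory: the Gaussian privacy parameters agree up to a factor arbitrarily close to one. This lasts for a time exponential in the inverse noise variance, and we prove an upper bound of the same form. For $n^2$ iterations on $n$ samples, the necessary noise therefore jumps from $O(\sqrt{\log n}/n)$ to $\Theta(1/\sqrt{\log n})$ across the threshold.

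## 1. Introduction

Adversarial training, policy evaluation and AUC maximization all lead to objectives that one player minimizes and another maximizes. When the data are sensitive, a natural solver is gradient descent ascent with Gaussian noise added to both gradients. Kang, Liu, Li and Wang (2022) study this algorithm, DP-GDA, on strongly-convex-strongly-concave (SC-SC) losses. Their Theorem 1 obtains $(\epsilon,\delta)$-differential privacy from noise of order
$$\sigma\asymp\frac{G\sqrt{T\log(1/\delta)}}{n\epsilon},$$
where $G$ bounds the gradients. They identify this noise as the bottleneck of their analysis.

Although that theorem is stated for SC-SC losses, its proof uses only the gradient bound. This suggests an improvement. In minimization, strong convexity makes noisy gradient descent forget old gradients, and for any constant step size $\eta\le1/L$ the last iterate costs no more privacy than $2/(\eta\rho)$ iterations (Bok, Su and Altschuler 2024). We ask whether strong convexity-concavity removes the factor $\sqrt T$ in the same way. Our contributions are as follows.

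1. We show that it does not once $\eta$ exceeds $2\rho/L^2$ by a fixed factor. The composition bound is then attained by the last iterate of the minimizing player, including its leading constant (Theorem 2). This is our main result. The example satisfies all five assumptions of Kang et al., and the diameter of its domain does not grow with $T$.
2. We show that restrictions on both the step size and the noise are necessary. The factor $\sqrt T$ disappears below the threshold (Theorem 1). Above it, the algorithm does forget after exponentially many iterations (Theorem 3).
3. We deduce the smallest admissible noise above the threshold for every polynomial running time (Corollary 1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm and treats small step sizes. Section 5 gives the main results, Section 6 compares them with known bounds, and Section 7 concludes. The Appendix contains the proofs.

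## 2. Related Work

Private minimax optimization has mostly been studied through its utility. Yang et al. (2022) bound the weak primal-dual risk, Kang et al. (2022) treat several risks through stability, and Bassily, Guzmán and Menart (2023) obtain nearly optimal rates for the strong gap. Their privacy guarantees come from composition or output perturbation. It is well known that GDA contracts for step sizes of order $\rho/L^2$ and need not contract beyond that order (Fallah, Ozdaglar and Pattathil 2020; Lee, Cho and Yun 2024).

For minimization, Feldman et al. (2018) introduced privacy amplification by iteration. Bounds that stop growing with $T$ were proved by Chourasia, Ye and Shokri (2021) and Altschuler and Talwar (2022). Bok et al. (2024) give the exact bound in the strongly convex case. Chien and Li (2024) and Bravo, Flores-Mella and Guzmán (2025) extend the method to updates that can expand distances.

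On the negative side, Annamalai (2024) and Nasr et al. (2024) design nonconvex examples whose last iterate retains the history of the run. Cebere, Bellet and Papernot (2024) give related evidence from auditing. We know of no earlier result of this kind for smooth SC-SC games.

## 3. Preliminaries

### 3.1. Differential Privacy

Write $S\sim S'$ if two datasets of size $n$ differ in one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\mathbb P[\mathcal A(S')\in O]+\delta$ for all $S\sim S'$ and all events $O$.

Let $\Phi$ be the standard normal distribution function and put $g_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$.

**Definition 1** (Dong, Roth and Su 2022). Random variables $X,X'$ are *$\mu$-close* if $\mathbb P[X\in O]\le g_\mu(\mathbb P[X'\in O])$ for every $O$, and likewise with $X,X'$ exchanged. An algorithm is *$\mu$-GDP* if its outputs on adjacent datasets are $\mu$-close.

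A $\mu$-GDP algorithm is $(\epsilon,\delta_\mu(\epsilon))$-DP, where
$$\delta_\mu(\epsilon)=\max_\alpha\{g_\mu(\alpha)-e^\epsilon\alpha\}=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$
Closeness is preserved by post-processing. Since $g_\mu$ is concave, it is also preserved by mixtures with common weights.

**Lemma 1** (Dong et al. 2022). *Let $Y_t=m_t(Y_{<t})+\xi_t$ and $Y'_t=m'_t(Y'_{<t})+\xi_t$, with independent standard Gaussian vectors $\xi_t$. If $\sup\|m_t-m'_t\|\le c_t$, the two sequences are $(\sum_tc_t^2)^{1/2}$-close.*

### 3.2. Minimax Paradigm

A *problem* consists of compact convex sets $\mathcal W,\mathcal V\subset\mathbb R^p$ containing $0$ and a loss $\ell(w,v;z)$ that is twice continuously differentiable in $(w,v)$. We require the following on $\mathcal W\times\mathcal V$, for every $z$.

**Assumption 1** (SC-SC). $\nabla^2_{ww}\ell\succeq\rho I$ and $\nabla^2_{vv}\ell\preceq-\rho I$.

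**Assumption 2** (Lipschitz). $\|\nabla_w\ell\|\le G$ and $\|\nabla_v\ell\|\le G$.

**Assumption 3** (Smooth). The blocks $\nabla^2_{ww}\ell$, $\nabla^2_{wv}\ell$ and $\nabla^2_{vv}\ell$ have operator norm at most $L$.

For $x=(w,v)$, define
$$F_S(x)=\frac1n\sum_{z\in S}\big(\nabla_w\ell(x;z),-\nabla_v\ell(x;z)\big).$$
This operator is $\rho$-strongly monotone, $2L$-Lipschitz and bounded by $\sqrt2G$. For $S\sim S'$ we have $\|F_S-F_{S'}\|\le2\sqrt2G/n$.

## 4. Differentially Private Gradient Descent Ascent

> **Algorithm 1: DP-GDA with last-iterate output**
>
> Set $x_0=(w_0,v_0)=0$. For $t=0,\dots,T-1$, draw $\xi_t\sim\mathcal N(0,I_{2p})$ and set
> $$x_{t+1}=\mathrm{Proj}_{\mathcal W\times\mathcal V}\big(x_t-\eta F_S(x_t)+\eta\sigma\xi_t\big).$$
> Return $x_T=(w_T,v_T)$.

By Lemma 1, the entire trajectory is $\mu_T$-GDP, where
$$\mu_T=\frac{2\sqrt2\,G\sqrt T}{n\sigma}.$$
This is the GDP form of the guarantee of Kang et al.

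**Remark 1.** Kang et al. return averaged iterates and analyze $\eta_t=1/(\rho t)$. That schedule leaves nothing to forget. On the unconstrained loss $\frac\rho2\|w-z\|^2-\frac\rho2\|v\|^2$, it makes $w_T$ the sample mean plus a multiple of the average of all the noise vectors. A constant step size with last-iterate output is the setting in which minimization improves on composition, so it is the one we study.

**Theorem 1.** *Let $\iota\in(0,1)$, $L/\rho\ge40/\iota^2$ and $\eta\le(2-\iota)\rho/L^2$. For every problem and every $T$, Algorithm 1 is $\mu_{T_0}$-GDP, where $T_0=4\lceil8/(\iota\eta\rho)\rceil$.*

The proof, in Appendix A.1, is a standard application of amplification by iteration. We include it to locate the threshold.

## 5. Privacy above the Threshold

### 5.1. Lower Bound

**Theorem 2.** *For every $\iota\in(0,1)$ there is a constant $C\ge2$ with the following property. Suppose that*
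$$\frac{(2+\iota)\rho}{L^2}\le\eta\le\frac1{C\rho},\qquad n\ge\frac C{\sqrt{\eta\rho}},\qquad T\ge\frac C{\eta\rho},\qquad p\ge C\log T.$$
*Then there are a problem and datasets $S\sim S'$ such that, for all $\alpha,\zeta\in(0,1)$ and all*
$$0<\sigma\le\frac G{C\sqrt{\log(T/\zeta)}},$$
*some event $O\subset\mathcal W$ satisfies*
$$\mathbb P[w_T(S')\in O]\le\alpha+\zeta,\qquad\mathbb P[w_T(S)\in O]\ge g_{(1-\iota)\mu_T}(\alpha)-\zeta.$$
*The loss is nonnegative and bounded, and both domains have diameter $O(G\sqrt{\eta/\rho})$.*

An observer of every iterate of both players has power at most $g_{\mu_T}(\alpha)$ at level $\alpha$. Theorem 2 says that an observer of $w_T$ alone nearly attains this power at every level. When $L/\rho\ge C$, the theorem covers all step sizes from $(2+\iota)\rho/L^2$ to $1/L$.

**Remark 2.** We describe the construction, which is analyzed in Appendix A.2. A bilinear term makes the players rotate, and the explicit step pushes them outward at rate about $\eta^2L^2/2$. Above the threshold, this cancels the contraction $\eta\rho$ with room to spare. We use the surplus to add a small nonconvex potential while keeping the loss SC-SC.

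The potential holds the iterates near a torus that is exponentially long in one direction but fits in a fixed ball. The differing sample moves the iterates forward or backward along that direction. Noise across the torus is removed, while signal and noise along it accumulate. The final position thus records an almost sufficient statistic.

**Remark 3.** The leakage is not caused by divergence. Let $x_S^*$ be the empirical saddle point. For $\eta\rho\le1/2$, strong monotonicity gives
$$\mathbb E\|x_T-x_S^*\|^2\le(1-2\eta\rho)^T\|x_S^*\|^2+\eta(G^2+p\sigma^2)/\rho.$$
This accuracy bound does not involve $L$, so it gives no sign of the threshold. If no bound on $L$ is imposed, every constant step size lies above the threshold.

### 5.2. Upper Bound and Optimal Noise

Theorem 2 allows $T$ up to $\zeta\exp(G^2/(C\sigma)^2)$. The next result shows that this exponent is correct up to a factor of order $\log(4\eta L^2/\rho)$.

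**Theorem 3.** *Let $\rho/L^2\le\eta\le1/(2\rho)$ and $\zeta\in(0,1)$, and set*
$$T_1=\frac6{\eta\rho}\,\log\frac2{\eta\rho}\,\log\frac e\zeta\,\Big(\frac{4\eta L^2}\rho\Big)^{18G^2/\sigma^2}.$$
*For every problem, every $T$ and every $\epsilon\ge0$, Algorithm 1 is $(\epsilon,\delta_{\mu_{T_1}}(\epsilon)+\zeta)$-DP.*

Let $\sigma^*$ be the infimum of the noise levels that make Algorithm 1 $(\epsilon,\delta)$-DP for all problems in all dimensions. Let $\sigma_{\rm comp}$ be the level prescribed by composition, defined by $\delta_{\mu_T}(\epsilon)=\delta$.

**Corollary 1.** *Fix $\iota,G,L,\rho,\eta$ and $\epsilon,q>0$. Let $T=\lceil n^q\rceil$, $\delta=n^{-2}$ and $n\to\infty$.*

*(a) Under the conditions of Theorem 1, $\sigma^*=O(\sqrt{\log n}/n)$.*

*(b) If $\eta$ lies in the range of Theorem 2 and $q<2$, then*
$$(1-\iota-o(1))\,\sigma_{\rm comp}\le\sigma^*\le\sigma_{\rm comp}=\Theta\big(\sqrt{T\log n}/n\big).$$

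*(c) If $\eta$ lies in the range of Theorem 2 and $q\ge2$, then $\sigma^*=\Theta(1/\sqrt{\log n})$.*

**Remark 4.** Part (b) includes the running time $T=n^{2/3}$ chosen by Kang et al. Above the threshold, strong convexity-concavity, smoothness and hiding every iterate except $w_T$ together save at most a fraction $\iota+o(1)$ of the noise.

## 6. Comparisons with Related Work

Table 1 expresses each bound as the number of composed iterations that has the same privacy cost.

**Table 1.** Worst-case privacy cost of the last iterate, under the conditions of each result.

| Setting | Step size | Equivalent iterations | Source |
|---|---|---|---|
| Strongly convex | $\eta\le1/L$ | at most $2/(\eta\rho)$ | Bok et al. |
| SC-SC | any | at most $T$ | Kang et al. |
| SC-SC | $\eta\le(2-\iota)\rho/L^2$ | $O(1/(\iota\eta\rho))$ | Theorem 1 |
| SC-SC | $\eta\ge(2+\iota)\rho/L^2$ | at least $(1-\iota)^2T$ while $T\le\zeta e^{G^2/(C\sigma)^2}$ | Theorem 2 |
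| SC-SC | $\eta\ge\rho/L^2$ | at most $T_1$ | Theorem 3 |

### 6.1. Minimization Settings

The lower bound of Altschuler and Talwar (2022) uses a biased walk on an interval and stops growing once the walk has crossed the domain. Annamalai (2024) stores a statistic in the high digits of an unbounded parameter, using a discontinuous gradient. Nasr et al. (2024) store the history in $T$ coordinates with geometrically growing scales. The last two works address minibatch sampling, which we do not consider.

In Theorem 2, each player's objective is smooth and strongly convex or concave. The domain is bounded independently of $T$, and the dimension is logarithmic in $T$.

### 6.2. Minimax Settings

Known bilinear examples show that GDA can fail to contract above the threshold. This rules out the usual proof of amplification, but by Theorem 3 it does not rule out amplification itself. Theorem 2 supplies the lower bound. It also shows that the exponential dependence on $G^2/\sigma^2$, which the modulus-of-continuity method of Bravo et al. (2025) produces in Theorem 3, is unavoidable for games.

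## 7. Conclusion

For ill-conditioned SC-SC problems, releasing only the last iterate improves the privacy guarantee of DP-GDA below step size $2\rho/L^2$. Above that step size, composition remains essentially exact for exponentially many iterations. We leave open whether dimension of order $\log T$ is necessary, and whether the factor $\log(4\eta L^2/\rho)$ between the exponents in Theorems 2 and 3 can be removed.

## References

- Altschuler, J., and Talwar, K. 2022. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. arXiv:2205.13710.
- Ambainis, A., and Freivalds, R. 1998. 1-way quantum finite automata: Strengths, weaknesses and generalizations. *FOCS*.
- Annamalai, M. S. M. S. 2024. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.
- Bassily, R., Guzmán, C., and Menart, M. 2023. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. arXiv:2302.12909.
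- Bok, J., Su, W., and Altschuler, J. 2024. Shifted interpolation for differential privacy. arXiv:2403.00278.
- Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Bravo, M., Flores-Mella, J. P., and Guzmán, C. 2025. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.
- Cebere, T., Bellet, A., and Papernot, N. 2024. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.
- Chien, E., and Li, P. 2024. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.
- Chourasia, R., Ye, J., and Shokri, R. 2021. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.
- Dong, J., Roth, A., and Su, W. 2022. Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
- Fallah, A., Ozdaglar, A., and Pattathil, S. 2020. An optimal multistage stochastic gradient method for minimax problems. arXiv:2002.05683.
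- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. 2018. Privacy amplification by iteration. *FOCS*.
- Kang, Y., Liu, Y., Li, J., and Wang, W. 2022. Stability and generalization of differentially private minimax problems. arXiv:2204.04858.
- Lee, J., Cho, H., and Yun, C. 2024. Fundamental benefit of alternating updates in minimax optimization. arXiv:2402.10475.
- Nasr, M., Steinke, T., et al. 2024. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186.
- Yang, Z., et al. 2022. Differentially private SGDA for minimax problems. arXiv:2201.09046.

## A. Details of Proofs

Throughout, $u=\eta\rho$.

### A.1. Proof of Theorem 1

We use a version of the shift argument of Feldman et al. (2018), as developed by Bok et al. (2024) and Bravo et al. (2025).

**Lemma 2.** *Let $x_{t+1}=\mathrm{Proj}(\Psi(x_t)+\eta\sigma\xi_t)$, and define $x'_t$ in the same way from $\Psi'$. Suppose that $\|\Psi(x)-\Psi'(x')\|\le\varphi(\|x-x'\|)$ with $\varphi$ nondecreasing. Let $r_0=0$ and $r_1,\dots,r_m\ge0$, with $r_m\ge\|x_0-x'_0\|$. Then $x_m$ and $x'_m$ are $\mu$-close, where*
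$$\mu^2=(\eta\sigma)^{-2}\sum_{j=1}^m\big(\varphi(r_j)-r_{j-1}\big)_+^2.$$

*Proof.* Set $y_0=x'_0$ and $y_{t+1}=\mathrm{Proj}(\Psi'(y_t)+s_t+\eta\sigma\xi_t)$. Here $s_t$ is the shortest vector that moves $\Psi'(y_t)$ to within $r_{m-t-1}$ of $\Psi(x_t)$. By induction,
$$\|y_t-x_t\|\le r_{m-t},\qquad\|s_t\|\le(\varphi(r_{m-t})-r_{m-t-1})_+.$$
Thus $x_m=y_m$ is the same function of $(\xi_t+s_t/(\eta\sigma))_t$ as $x'_m$ is of $(\xi_t)_t$. Each $s_t$ is determined by the earlier shifted noises, so Lemma 1 applies. ∎

*Proof of Theorem 1.* The Jacobian of $F_S$ is $H+W$, where $\rho I\preceq H\preceq LI$ and $W$ is skew-symmetric with $\|W\|\le L$. For a unit vector $d$,
$$\|(H+W)d\|^2\le(5/\iota)L\langle d,Hd\rangle+(1+\iota/4)L^2.$$
The hypotheses give $\eta L\le\iota^2/20$, and therefore
$$\|d-\eta(H+W)d\|^2\le1-(2-\iota/4)u+(1+\iota/4)(2-\iota)u\le1-\iota u/4.$$
So $\mathrm{id}-\eta F_S$ is $(1-1/m)$-Lipschitz for $m=\lceil8/(\iota u)\rceil$.

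Put $\Delta=2\sqrt2\eta G/n$. Runs on adjacent datasets with the same noise stay within $m\Delta$ of each other. If $T\le m$, use Lemma 1. Otherwise condition on the first $T-m$ noise vectors and apply Lemma 2 with $\varphi(r)=r+\Delta$ and $r_j=j\Delta$. This gives $\mu=2\Delta\sqrt m/(\eta\sigma)=\mu_{4m}$. ∎

### A.2. Proof of Theorem 2

Put $\nu=\iota/4$. In this subsection, constants in $O(\cdot)$ and $\asymp$ depend only on $\nu$.

Identify $\mathbb C^N$ with $\mathbb R^{2N}$, using $\langle x,y\rangle=\mathrm{Re}\sum_jx_j\bar y_j$, and let $a=(1,\dots,1)/\sqrt N$. For a real diagonal matrix $K$ and $\psi=(\phi,s)\in\mathbb R^2$, define
$$R_\psi=e^{i(\phi I+sK)},\qquad\Gamma=\{R_\psi a:\psi\in\mathbb R^2\}.$$

We need three lemmas. The first represents a long counter by logarithmically many random rotations, an idea used by Ambainis and Freivalds (1998).

**Lemma 3.** *For all large $T$, there are $N=O(\log T)$ and a traceless diagonal $K$, whose diagonal entries lie in $T^{-1}\mathbb Z$ and have absolute value in $[1-\nu,1]$, such that*
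$$\|R_\psi a-a\|\ge c\min\{1,\|\psi\|\}\quad\text{for all }\psi\in[-\pi,\pi]\times[-\pi T,\pi T].$$
*The constant $c>0$ depends only on $\nu$.*

*Proof.* Let $J=\lfloor\nu T\rfloor$ and let $k$ be uniform on $\{1-j/T:0\le j<J\}$. For $1\le s\le\pi T$, put $x=Js/(2T)\ge\nu/4$. Then
$$|\mathbb Ee^{iks}|=\frac{|\sin x|}{J\sin(x/J)}.$$
If $x\ge\pi$, the denominator is at least $2x/\pi\ge2$. On $[\nu/4,\pi]$, the ratio converges uniformly to $(\sin x)/x$ as $T\to\infty$. Hence it is at most $1-3c_1$ for a constant $c_1>0$.

Draw independent copies $k_1,\dots,k_m$ and set $H(s)=m^{-1}\sum_j\cos(k_js)$. This function is 1-Lipschitz. Hoeffding's inequality on a $c_1$-net shows that, for some $m=O(\log T)$, some outcome has $|H|\le1-c_1$ on $[1,\pi T]$.

Take $N=2m$ and $K=\mathrm{diag}(k_1,\dots,k_m,-k_1,\dots,-k_m)$. Then
$$\|R_\psi a-a\|^2=2-2H(s)\cos\phi.$$
For $|s|\ge1$ this is at least $2c_1$. For $|s|\le1$ we have $1/2\le H(s)\le\cos(3s/4)$, so it is at least $2(1-\cos(3s/4))+(1-\cos\phi)$. The latter is at least a constant times $\|\psi\|^2$. ∎

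Thus $\Gamma$ is compact, and a point of $\Gamma$ determines $s$ modulo $2\pi T$. The real vectors $a$ and $Ka$ are orthogonal, and $1-\nu\le\|Ka\|\le1$. Let $\Pi$ be the orthogonal projection onto the tangent plane $\mathrm{span}_{\mathbb R}\{ia,iKa\}$.

**Lemma 4.** *There are $c_0>0$ and $B\ge1$, depending only on $\nu$, with the following properties.*

*(a) Every $w$ with $\|w-a\|<c_0$ has a unique nearest point $R_{\chi(w)}a$ in $\Gamma$. The map $\chi=(\chi_1,\chi_2)$ is $B$-Lipschitz and $\chi(a)=0$.*

*(b) There is a smooth $U:\mathbb C^N\to\mathbb R$, invariant under every $R_\psi$, whose first three derivatives have norm at most $B$. It satisfies $\nabla U(a)=0$ and $\nabla^2U(a)=I-\Pi$.*

*Proof.* A nearest point lies within $2c_0$ of $a$. If $2c_0<c$, Lemma 3 lets us write it as $R_\psi a$ with $\|\psi\|\le2c_0/c$.

Since $\|K\|\le1$, each derivative of $(\psi,w)\mapsto\frac12\|w-R_\psi a\|^2$ is bounded independently of $N$ for $\|w\|\le2$. Its Hessian in $\psi$ at $(0,a)$ is $\mathrm{diag}(1,\|Ka\|^2)\succeq I/2$. For small $c_0$, it is therefore $\frac14$-strongly convex in $\psi$ on the disc $\|\psi\|\le3c_0/c$. The minimizer $\chi(w)$ is unique and interior. The implicit function theorem shows that $\chi$ is smooth and bounds its first three derivatives. This proves (a).

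Let $U_0=\frac12\mathrm{dist}(\cdot,\Gamma)^2$. Near $a$, we have $\nabla U_0(w)=w-R_{\chi(w)}a$. Differentiating the optimality condition shows that $w\mapsto R_{\chi(w)}a$ has derivative $\Pi$ at $a$. By invariance, $U_0$ is smooth with bounded first three derivatives on the whole $c_0$-neighborhood of $\Gamma$. Take $U=\vartheta\circ U_0$, where $\vartheta$ is smooth, equals the identity near $0$, and is constant on $[c_0^2/4,\infty)$. ∎

**Lemma 5** (Borell 1975). *If a set has standard Gaussian measure at least $\alpha$, its open $\mu$-neighborhood has measure at least $g_\mu(\alpha)$.*

We also use Gaussian concentration: a $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t\Lambda$ with probability at most $e^{-t^2/2}$.

*Proof of Theorem 2.* We will take $\gamma>0$ sufficiently small in terms of $\nu$. We then take $C$ so large that
$$\sqrt u,\quad\frac1{n\sqrt u},\quad\frac1{\sqrt{uT}},\quad\frac\sigma G\sqrt{\log(T/\zeta)}\quad\text{are all at most }\gamma^2.\tag{1}$$

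**Step 1: The problem.** Define $\theta\in(0,\pi/2)$, $\lambda$ and $h$ by
$$\cos\theta=1-(1+\nu)u,\qquad\lambda=\sqrt{(2+\iota)u},\qquad h=\nu u/B.$$
Then $\sin\theta\le\lambda\le\eta L$, $\theta\asymp\lambda\asymp\sqrt u$ and $h\asymp u$. The data space is $\{-1,0,1\}$. Set
$$f(w,v;0)=\frac{1-\cos\theta}2\big(\|w\|^2-\|v\|^2\big)+\sin\theta\,\langle iw,v\rangle+h\big(U(w)-U(v)\big),$$
$$f(w,v;\pm1)=\frac u2\big(\|w\|^2-\|v\|^2\big)\pm\lambda\langle iKw,v\rangle.$$

The eigenvalues of $\nabla^2_{ww}f$ and $-\nabla^2_{vv}f$ lie in $[u,(1+2\nu)u]\subset[u,\lambda]$, and $\|\nabla^2_{wv}f\|\le\lambda$. Let $\mathcal B$ be the closed ball of radius $1+\nu$ about the origin. On $\mathcal B\times\mathcal B$, each partial gradient has norm at most $(1+\nu)\lambda+5u\le(1+2\nu)\lambda$.

Put $r=\eta G/((1+2\nu)\lambda)$ and define
$$\mathcal W=\mathcal V=r(\mathcal B-a),\qquad\ell(w,v;z)=\frac{r^2}\eta f\Big(a+\frac wr,a+\frac vr;z\Big).$$
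Assumptions 1–3 hold, and $r=O(G\sqrt{\eta/\rho})$. Adding a constant makes the loss nonnegative. If $p>2N$, constrain the remaining coordinates to be zero and extend $\ell$ by $\pm\frac\rho2\|\cdot\|^2$ in them.

Take $S=(0,\dots,0,1)$ and $S'=(0,\dots,0,-1)$, and let $z=\pm1$ denote the last entry. From now on we use the coordinates of $f$. The algorithm starts at $\mathbf a=(a,a)$ and reads
$$x_{t+1}=\mathrm{Proj}_{\mathcal B\times\mathcal B}\big(\Psi(x_t)+E_z(x_t)+\tau\xi_t\big),\qquad\tau=(1+2\nu)\lambda\sigma/G,$$
where
$$\Psi(w,v)=\big(\cos\theta\,w+i\sin\theta\,v-h\nabla U(w),\ \cos\theta\,v+i\sin\theta\,w-h\nabla U(v)\big),$$
$$E_z(w,v)=\frac1n\Big[(1-u)(w,v)+z\lambda(iKv,iKw)-\Psi(w,v)\Big].$$
Both maps commute with $R_\psi$ acting on the two blocks together. Also $\Psi(\mathbf a)=e^{i\theta}\mathbf a$. On $\mathcal B\times\mathcal B$, the map $E_z$ and its derivative are $O(\sqrt u/n)=O(h\gamma^2)$.

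**Step 2: A moving frame.** For $d=(d^w,d^v)$, let
$$Pd=\frac12\Big(\langle d^w+d^v,ia\rangle,\ \frac{\langle d^w+d^v,iKa\rangle}{\|Ka\|^2}\Big)\in\mathbb R^2.$$
Starting from $\psi_0=0$, define
$$d_t=R_{-\psi_t}x_t-\mathbf a,\qquad\psi_{t+1}=\psi_t+(\theta,0)+hPd_t,\qquad\xi'_t=R_{-\psi_{t+1}}\xi_t.$$
The rotation $R_{-\psi_{t+1}}$ is determined before $\xi_t$ is drawn. Hence the $\xi'_t$ are independent standard Gaussian vectors under either dataset.

Whenever the projection is inactive, $d_{t+1}=D_z(d_t)+\tau\xi'_t$, where
$$D_z(d)=e^{-i\theta}R_{-hPd}(\Psi+E_z)(\mathbf a+d)-\mathbf a.$$
Let $D$ be the same map with $E_z$ omitted. Then $D(0)=0$. Its second derivative is $O(h)$ on the unit ball, because $\Psi$ is a linear isometry minus $h(\nabla U(w),\nabla U(v))$ and the first two derivatives of $d\mapsto R_{-hPd}$ are $O(h)$.

Use the orthogonal coordinates $y=(d^w+d^v)/\sqrt2$ and $b=(d^w-d^v)/\sqrt2$. By Lemma 4, the derivative of $D$ at $0$ is
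$$y\mapsto y-he^{-i\theta}(I-\Pi)y-h\Pi y,\qquad b\mapsto e^{-2i\theta}b-he^{-i\theta}(I-\Pi)b.$$
The term $-h\Pi y$ comes from the motion of the frame. This derivative differs by $O(h\theta)$ from
$$A(y,b)=\big((1-h)y,\ e^{-2i\theta}(b-h(I-\Pi)b)\big).$$
On $\|d\|\le2\gamma$ we may therefore write
$$D_z=A+hV_z,\qquad\|V_z(0)\|=O(\gamma^2),\qquad\mathrm{Lip}(V_z)=O(\gamma).\tag{2}$$
On the same set, the formula for $E_z$ gives
$$h(V_1-V_{-1})(d)=\frac{2\lambda}n\big[(iKa,iKa)+O(\gamma)\big].\tag{3}$$

**Step 3: Contraction in the moving frame.** The map $A$ contracts $y$ by the factor $1-h$. It does the same to the part of $b$ orthogonal to the complex lines $\mathbb Ca$ and $\mathbb CKa$. On each of those lines, it acts on the complex coordinate $\beta$ of $b$ by
$$\beta\mapsto\beta'=e^{-2i\theta}\big((1-h/2)\beta-(h/2)\bar\beta\big).$$
Put $\omega=he^{-2i\theta}/(2i(2-h)\sin2\theta)$, so that $|\omega|=O(\sqrt u)$. Expanding gives
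$$\beta'+\omega\overline{\beta'}=(1-h/2)e^{-2i\theta}(\beta+\omega\bar\beta)-(h/2)\,\omega e^{2i\theta}\beta.$$

Let $Q$ be the real-linear map that replaces each of these two coordinates by $\beta+\omega\bar\beta$ and fixes all others. The Hilbert norm $\|d\|_*=\|Qd\|$ is within a factor $1\pm|\omega|$ of $\|d\|$. The identity above yields
$$\|Ad\|_*\le\big(1-h/2+O(h\gamma^2)\big)\|d\|_*.$$

Let $[d]$ be the projection of $d$ onto $\{\|d\|_*\le\gamma\}$ in this norm. By (2), the map $d\mapsto Ad+hV_z([d])$ is globally $(1-h/4)$-Lipschitz in $\|\cdot\|_*$. Define the auxiliary process
$$\tilde d_0=0,\qquad\tilde d_{t+1}=A\tilde d_t+hV_z([\tilde d_t])+\tau\xi'_t.\tag{4}$$

If the noise sequence changes by $\Delta\xi$, contraction gives $\|\Delta\tilde d_t\|\le O(\tau)\sum_{j<t}(1-h/4)^{t-1-j}\|\Delta\xi_j\|$. By Cauchy–Schwarz,
$$\|\Delta\tilde d_t\|\le O(\tau/\sqrt h)\|\Delta\xi\|,\qquad h\sum_{t<T}\|\Delta\tilde d_t\|\le O(\tau\sqrt T)\|\Delta\xi\|.\tag{5}$$
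If instead the noise is fixed and $z$ changes sign, contraction and (3) give
$$\|\Delta\tilde d_t\|=O\big(\lambda/(nh)\big).\tag{6}$$

**Step 4: The iterates stay near the torus.** By (2), (4) and convexity of the square,
$$\mathbb E\|\tilde d_{t+1}\|_*^2\le(1-h/4)\,\mathbb E\|\tilde d_t\|_*^2+O(h\gamma^4+N\tau^2).$$
We have $\tau/\sqrt h=O(\sigma/G)$ and $N=O(\log T)$, so (1) gives $\mathbb E\|\tilde d_t\|_*=O(\gamma^2)$. Now use (5), Gaussian concentration and a union bound. With probability at least $1-\zeta$,
$$\max_{t\le T}\|\tilde d_t\|_*\le O(\gamma^2)\le\gamma.\tag{7}$$

On this event, $R_\psi(\mathbf a+\tilde d_t)\in\mathcal B\times\mathcal B$ for every $\psi$ and every $t\le T$, since we may assume $2\gamma\le\nu$. By induction, the projection is never active and $d_t=\tilde d_t$ for all $t\le T$.

**Step 5: Reading the last iterate.** Let $\mathbf e=(iKa,iKa)/(\sqrt2\|Ka\|)$, a unit vector. Define a function of the noise sequence $\xi'$ by
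$$X_z=h\sum_{t<T}\langle\mathbf e,\tilde d_t\rangle+\sqrt2\|Ka\|\,\chi_2\big(a+[\tilde d_T]^w\big).$$

On the event (7), the point of $\Gamma$ nearest to $w_T$ is $R_\psi a$ with $\psi=\psi_T+\chi(a+d_T^w)$. The second coordinate of $\psi$ equals $X_z/(\sqrt2\|Ka\|)$. Its absolute value is $O(\gamma(hT+1))<\pi T$, so by Lemma 3 it is determined by that nearest point. Hence there is one measurable function $\mathrm{dec}$, independent of $z$, such that
$$\mathbb P[\mathrm{dec}(w_T)\ne X_z]\le\zeta.\tag{8}$$

**Step 6: The power of the test.** The vector $\mathbf e$ has no $b$-component, so $\langle\mathbf e,Ad\rangle=(1-h)\langle\mathbf e,d\rangle$. Taking the inner product of (4) with $\mathbf e$ and summing gives
$$X_z=\tau\sum_{t<T}\langle\mathbf e,\xi'_t\rangle+h\sum_{t<T}\big\langle\mathbf e,V_z([\tilde d_t])\big\rangle+Z(\tilde d_T).\tag{9}$$
Here $Z(d)=\sqrt2\|Ka\|\chi_2(a+[d]^w)-\langle\mathbf e,d\rangle$ is $O(1)$-Lipschitz.

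By (2), (5) and (1), the function $X_{-1}$ is Lipschitz in $\xi'$ with constant
$$\Lambda_X=\tau\sqrt T\big(1+O(\gamma)+O((hT)^{-1/2})\big)=\tau\sqrt T\,(1+O(\gamma)).$$

Next compare $X_1$ and $X_{-1}$ at the same value of $\xi'$. By (3), replacing $V_{-1}$ with $V_1$ in (9) adds at least $(2\lambda T/n)(\sqrt2\|Ka\|-O(\gamma))$. By (2) and (6), the change of trajectory alters the second sum by $O(\gamma\lambda T/n)$. It alters the last term by $O(\lambda/(nh))=O(\gamma\lambda T/n)$. Thus, for every $\xi'$,
$$X_1-X_{-1}\ge\Delta_X:=\frac{2\sqrt2\lambda T}n\big(1-\nu-O(\gamma)\big).$$
For small $\gamma$, the definition of $\tau$ gives
$$\frac{\Delta_X}{\Lambda_X}\ge\frac{1-\nu-O(\gamma)}{1+2\nu}\,\mu_T\ge(1-\iota)\mu_T.$$

Choose $x_\alpha$ with $\mathbb P[X_{-1}>x_\alpha]\le\alpha\le\mathbb P[X_{-1}\ge x_\alpha]$. On the open $(\Delta_X/\Lambda_X)$-neighborhood of $\{X_{-1}\ge x_\alpha\}$, we have $X_{-1}>x_\alpha-\Delta_X$ and hence $X_1>x_\alpha$. Lemma 5 gives
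$$\mathbb P[X_1>x_\alpha]\ge g_{(1-\iota)\mu_T}(\alpha).$$
By (8), the event $O=\{\mathrm{dec}>x_\alpha\}$ has both required properties. ∎

### A.3. Proof of Theorem 3

Fix $S$, and put $\Psi=\mathrm{id}-\eta F_S$ and $b=2\sqrt2\eta G$. If $\|x-x'\|=r$, then
$$\|\Psi(x)-\Psi(x')\|^2\le(1-2u)r^2+\min\{4\eta^2L^2r^2,b^2\}.$$
Strong monotonicity bounds the diameter of the domain by $b/u$. Two runs on $S$ with the same noise and arbitrary starting points are therefore within $b/\sqrt u$ after $t_1=\lceil(2u)^{-1}\log(2/u)\rceil$ steps.

Now apply Lemma 2 with
$$\varphi(r)=\sqrt{r^2+\min\{4\eta^2L^2r^2,b^2\}},\qquad m=\lceil2/u\rceil,\qquad r_j=\frac{bj}{\sqrt{j+j_0}},\qquad j_0=(\eta L)^{-2}.$$
Since $j_0\le1/u$, we have $r_m\ge b/\sqrt u$. Also $r_j-r_{j-1}\le b/\sqrt{j+j_0}$. Treating $j\le j_0$ and $j>j_0$ separately gives
$$\varphi(r_j)-r_j\le\min\Big\{\frac{2r_j}{j_0},\frac{b^2}{2r_j}\Big\}\le\frac{2b}{\sqrt{j+j_0}}.$$
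After $t_1+m\le(3/u)\log(2/u)$ steps, the two runs are thus $\mu$-close with
$$\mu^2\le\frac{72G^2}{\sigma^2}\log\Big(1+\frac m{j_0}\Big)\le\frac{72G^2}{\sigma^2}\log\frac{4\eta L^2}\rho.$$

Put $\Lambda=(4\eta L^2/\rho)^{18G^2/\sigma^2}$. The total variation distance between the runs is at most
$$1-2\Phi(-\mu/2)\le1-\tfrac12e^{-\mu^2/4}\le1-\frac1{2\Lambda}.$$
This holds for every pair of starting points, so it multiplies over successive blocks. After $\lceil2\Lambda\log(1/\zeta)\rceil$ blocks, of total length $t_2\le T_1$, the distance is at most $\zeta$.

If $T\le t_2$, Lemma 1 proves the theorem. Otherwise let $\hat x$ be the output of a run that uses $S'$ for $T-t_2$ steps and $S$ afterwards. Then $x_T(S)$ is within total variation $\zeta$ of $\hat x$. By Lemma 1, $\hat x$ is $\mu_{T_1}$-close to $x_T(S')$. The claim follows. ∎

### A.4. Proof of Corollary 1

Let $\mu^*(\delta)$ solve $\delta_\mu(\epsilon)=\delta$. The Gaussian tail expansion gives $\mu^*(\delta)\sim\epsilon/\sqrt{2\log(1/\delta)}$ as $\delta\to0$. This yields the stated order of $\sigma_{\rm comp}$ and, with Theorem 1, part (a). Lemma 1 gives $\sigma^*\le\sigma_{\rm comp}$.

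For the lower bounds, take $\zeta=\delta/(1+e^\epsilon)$. Suppose that some $\sigma\le G/(C\sqrt{\log(T/\zeta)})$ gives $(\epsilon,\delta)$-DP for all problems. For large $n$, Theorem 2 implies
$$g_{(1-\iota)\mu_T}(\alpha)-e^\epsilon\alpha\le2\delta\quad\text{for all }\alpha\in(0,1).$$
Hence $(1-\iota)\mu_T\le\mu^*(2\delta)\sim\mu^*(\delta)$. It follows that
$$\sigma^*\ge\min\big\{(1-\iota-o(1))\sigma_{\rm comp},\ \Omega(1/\sqrt{\log n})\big\}.$$
This proves (b) and the lower bound in (c).

For the upper bound in (c), apply Theorem 3 with $\zeta=\delta/2$ and $\sigma^2=18G^2\log(4\eta L^2/\rho)/\log n$. Then $T_1=O(n\log n)$, and $\mu_{T_1}=O(\log n/\sqrt n)\le\mu^*(\delta/2)$ for large $n$. ∎
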